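\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Variation independence without running intersection\\ in bidirected graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete and hierarchical marginal log-linear parametrization is variation independent exactly when its margins are ordered decomposable. If a model sets some of the parameters to zero, then only the remaining ones need to vary freely, and this turns out to be a much weaker requirement. We determine when it can be met for the positive discrete distributions that are Markov with respect to a bidirected graph. Such a model fills a linear subspace in some complete and hierarchical parametrization if and only if the complement of the graph is a Meyniel graph with no induced sun. The condition does not depend on the state spaces and can be tested in polynomial time. Only a vanishing proportion of the graphs that satisfy it can be handled with ordered decomposable margins.
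\end{abstract}

\section{Introduction}

Marginal log-linear (MLL) parameters describe a discrete distribution through interactions computed in several of its marginal tables. They turn many independence constraints into linear ones, but values chosen in different tables may fit no joint distribution. \citet{br02} proved that a complete and hierarchical parametrization escapes this difficulty if and only if its margins are \emph{ordered decomposable}, a form of the running intersection property.

\citet{er13} studied the problem for acyclic directed mixed graphs (ADMGs). Their ingenuous parameters are variation independent precisely when no head has three or more vertices. The bidirected 4-cycle fails this test, yet a different choice of margins succeeds. They also gave a graph with no variation independent parametrization in the Bergsma--Rudas framework, on the ground that the margins carrying its constraints violate running intersection.

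This reasoning prompts a question. Ordered decomposability concerns \emph{all} the parameters, including those which the model fixes at zero, whereas a prior or a regression is placed only on the others. Can the others be variation independent when running intersection fails, and for which graphs?

To see that they can, take six variables with $X_i\indep(X_{i-1},X_{i+1})$ for every $i$, modulo 6. This is the model of the bidirected \emph{prism}, formed by the triangles $135$ and $246$ and the edges $1\leftrightarrow4$, $2\leftrightarrow5$, $3\leftrightarrow6$. Use the margins
\[
135,\quad 246,\quad 123,\quad 234,\quad 345,\quad 456,\quad 156,\quad 126,\quad 123456 .
\]
The model sets to zero every parameter attached to the six margins in the middle. Whatever distributions are chosen on $135$ and $246$, their product satisfies these constraints, and the parameters of the full table may then be chosen at will. So the remaining parameters are variation independent. We shall see that no ordered decomposable margins make this model linear.

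Our main result, Theorem \ref{thm:main}, answers the question for all bidirected graphs and all complete and hierarchical parametrizations. The obstructions are the odd holes, caps and suns in the complement of the graph. At least $2^{\lfloor n^2/4\rfloor}$ graphs on $n$ vertices avoid them, while ordered decomposability reaches only $2^{o(n^2)}$. We do not settle the problem for ADMGs that are not Markov equivalent to a bidirected graph.

Section \ref{sec:mll} reduces the question to one about extending marginal distributions, and Section \ref{sec:vi} states the theorem and its consequences. Necessity is shown in Section \ref{sec:nec}. Section \ref{sec:suf} constructs the parametrizations, using an elimination theorem for graphs. That theorem and two preliminary lemmas are proved in Section \ref{sec:proofs}.

\section{Marginal Log-Linear Parameters for Bidirected Graphs}\label{sec:mll}

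Let $X_v$, $v\in V$, take values in finite sets $\X_v$, each with at least two elements, and let $\G$ be a bidirected graph on $V$. A non-empty set of vertices is \emph{connected} or \emph{disconnected} according to the subgraph of $\G$ that it induces. A distribution on $\X_M$ is \emph{Markov} if the components of each disconnected subset of $M$ are mutually independent; this is equivalent to the global Markov property \citep{r03}. The \emph{model} of $\G$ consists of the strictly positive Markov distributions on $\X_V$.

The MLL parameters are defined by $\log p_M(x_M)=\sum_{L\subseteq M}\lambda^M_L(x_L)$, where $\lambda_L^M$ sums to zero over each of its arguments.

\begin{definition}
A \emph{scheme} is a sequence of margins $M_1,\dots,M_k\subseteq V$ with $M_k=V$. A set is \emph{covered at time $t$} if it lies in one of $M_1,\dots,M_t$, and is \emph{new} at the first such time. Write $M(L)$ for the first margin containing $L$. The parameters of the scheme are the $\lambda_L^{M(L)}$ for non-empty $L$.
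\end{definition}

These are the complete and hierarchical parametrizations. A margin contained in an earlier one carries no parameters, and may be kept or dropped. The parameters of a scheme map the positive distributions diffeomorphically onto an open set \citep[Theorem 2]{br02}. A scheme is \emph{ordered decomposable} if, for each $t$, the maximal sets among $M_1,\dots,M_t$ can be ordered to have the running intersection property. In that case the open set is the whole space \citep[Theorem 4]{br02}.

We also use the \emph{mixed parametrization} \citep{bn78}. Let $p$ be a positive distribution on $\X_M$, and $\mathcal K$ a family of subsets of $M$ closed under taking subsets. For any values of $\lambda_L^M$, $L\notin\mathcal K$, exactly one positive distribution has these values and agrees with $p$ on every margin in $\mathcal K$.

\begin{definition}
A scheme is \emph{free} for $\G$ if the parameter vectors of the distributions in the model form an entire affine subspace. It is \emph{adapted} to $\G$ if every disconnected set $L$ meets at least two components of $M(L)$.
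\end{definition}

\begin{lemma}\label{lem:adapted}
A free scheme is adapted, and its subspace is given by $\lambda_L^{M(L)}=0$ for all disconnected $L$.
\end{lemma}

Thus, in a free scheme, the parameters of the connected sets are a smooth and variation independent parametrization of the model, each ranging over the real line.

Call a family of distributions on $M_1,\dots,M_t$ \emph{consistent} if any two of them agree on their common margin.

\begin{lemma}\label{lem:ext}
An adapted scheme is free if and only if, for every $t$, every consistent family of positive Markov distributions on $M_1,\dots,M_t$ extends to a positive distribution on $V$. In that case the extension can be chosen in the model.
\end{lemma}

Both lemmas are proved in Section \ref{sec:pflem}.

\section{Variation Independence}\label{sec:vi}

Let $F$ be the complement of $\G$: the undirected graph joining $u$ and $v$ when $\G$ does not. For an undirected graph, $F[A]$ denotes an induced subgraph and $N[v]$ a closed neighbourhood. A \emph{clique} is any set of pairwise adjacent vertices.

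\begin{definition}
A \emph{hole} is a chordless cycle of length at least four. A \emph{cap} consists of a hole and a further vertex, its \emph{tip}, whose neighbours on the hole are exactly two consecutive vertices. A \emph{sun} consists of a clique $q_1,\dots,q_n$, with $n\ge3$, and pairwise non-adjacent \emph{spikes} $x_1,\dots,x_n$, where $x_i$ is adjacent to just $q_i$ and $q_{i+1}$ (modulo $n$). A graph is \emph{Meyniel} if it has no odd hole and no induced cap, and \emph{sun-free} if it has no induced sun.
\end{definition}

Equivalently, a graph is Meyniel if each odd cycle of length at least five has two or more chords. These graphs are perfect \citep{m76}.

\begin{theorem}\label{thm:main}
For a bidirected graph $\G$ the following are equivalent:
\begin{itemize}
\item[(i)] for some choice of state spaces, $\G$ has a free scheme;
\item[(ii)] $\G$ has a scheme which is free for every choice of state spaces;
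\item[(iii)] the complement of $\G$ is a sun-free Meyniel graph.
\end{itemize}
\end{theorem}

We prove (i)$\Rightarrow$(iii) in Section \ref{sec:nec} and (iii)$\Rightarrow$(ii) in Section \ref{sec:suf}. Condition (iii) can be checked in polynomial time, because this is possible both for recognizing Meyniel graphs \citep{bf84} and for detecting suns in them \citep{ehss12}.

\begin{example}
The only obstructions with at most five vertices are the 5-hole and the cap on a 4-hole. Their complements are the 5-cycle and the 5-chain, so every other bidirected graph on at most five vertices has a free scheme. The negative example of \citet[Section 5]{er13} is Markov equivalent to the 5-chain, and their conclusion is therefore confirmed.
\end{example}

\begin{example}
Suppose that the variables fall into two groups, each complete in $\G$. Then $F$ is bipartite, so there is a free scheme whatever the edges between the groups.
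\end{example}

\subsection{Comparison with Ordered Decomposability}

\begin{proposition}
If the model of $\G$ is defined by linear constraints in an ordered decomposable scheme, then $\G$ has no induced prism. There are $2^{o(n^2)}$ such graphs on $n$ labelled vertices, while at least $2^{\lfloor n^2/4\rfloor}$ graphs have a free scheme.
\end{proposition}

\begin{proof}
Such a scheme is free, and hence adapted. By running intersection, the pairs covered at time $t$ form a chordal graph, all of whose cliques of size at least two are covered \citep[Section 2.2]{l96}.

Suppose there is a prism, labelled as in the Introduction. Let $t$ be the first time at which all six triples $\{i-1,i,i+1\}$ are covered, and let $L$ be one that is new. All pairs in the prism are now covered except perhaps $14$, $25$ and $36$. At most one of these is missing, since two would leave a 4-hole. So $L\cup\{z\}$ is covered for some fourth vertex $z$ of the prism, and it must lie in $M_t$. Any four vertices of the prism are connected. Hence the disconnected set $L$ lies in one component of $M(L)$, a contradiction.

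The graphs in question therefore avoid a bipartite graph (the 5-chain), a split graph (the complement of a sun), and the complement of a bipartite graph (the prism). Forbidding one induced subgraph of each of these kinds leaves $2^{o(n^2)}$ graphs \citep{a92,bt97}. The lower bound follows from the preceding example.
\end{proof}

The theorem requires the constraints and the remaining parameters to belong to a single hierarchical collection. This hypothesis cannot be dropped.

\begin{example}
Take the chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$ with states $\pm1$, and put $\chi_A=\prod_{v\in A}x_v$. Let $A$ range over the eight connected sets that strictly contain $\{3\}$. Fix positive $p_{12}$, $p_3$ and $p_{45}$. The members of the model with these margins are the positive functions
\[
p=p_{12}\,p_3\,p_{45}+\sum_A c_A\chi_Aw_A ,
\]
where $w_A$ is the product of $p_v(x_v)$ over those $v\in\{1,5\}$ neither in nor adjacent to $A$. Indeed, these functions satisfy $1\indep345$, $12\indep45$ and $123\indep5$, and the $c_A$ adjust the eight moments $E\chi_A$ that remain to determine a Markov distribution.

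It follows that $p/(p_1p_5)$ ranges over the positive part of a translate of the span of the $\chi_A$. The division does not change any $\lambda_A^V$, so by the mixed parametrization these take each vector of values exactly once. Together with the parameters of the margins $12$, $3$ and $45$, they are variation independent MLL parameters for the 5-chain. By Theorem \ref{thm:main}, they do not come from a free scheme.
\end{example}

\subsection{Relationship to Prior Work}

\citet{lmb09} parametrize a bidirected graph model using its disconnected sets as margins. They obtain variation independence when these are ordered decomposable, and \citet{ntl19} use the same condition in Bayesian analysis. The positive results of \citet{er13} also pass through an ordered decomposable scheme. For a recent survey see \citet{rb23}.

Adaptedness is the bidirected form of conditions on margins studied by \citet{rbn10} and \citet{flm10}. The link between running intersection and the extension of marginal distributions goes back to \citet{v62} and \citet{k64}. Lemma \ref{lem:ext} leads to a version of their problem in which only Markov marginals have to be extended. Section \ref{sec:nec} adapts the classical device of imposing contradictory relations around a cycle. Our graph theory rests on theorems of \citet{f83} and \citet{cckv99}, the latter extending \citet{bf84}.

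\section{Obstructions}\label{sec:nec}

Fix a free scheme, and label two states of each variable by $\pm1$.

\begin{lemma}\label{lem:parity}
Let $L_1,\dots,L_r$ be connected sets of size at least two that are covered at time $t$, with no two in a common margin $M_j$, $j\le t$. Let $\epsilon_1,\dots,\epsilon_r\in\{\pm1\}$. There is a Markov distribution on $\{\pm1\}^V$ under which $\prod_{v\in L_i}X_v=\epsilon_i$ for all $i$, and every covered set containing no $L_i$ is uniformly distributed.
\end{lemma}

\begin{proof}
On $M_j$ take the uniform distribution on $\{\pm1\}^{M_j}$, conditioned on the $i$th equation if $L_i\subseteq M_j$. Subsets not containing $L_i$ remain uniform, so the family is consistent. It is Markov because each $L_i$ is connected. Now replace each variable, independently and with probability $\delta$, by a uniform element of $\X_v$. This gives a consistent family of positive Markov distributions, which extends to a member of the model by Lemma \ref{lem:ext}. Take a limit point as $\delta\to0$.
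\end{proof}

Let $F_t$ be obtained from $F$ by adding all pairs covered at time $t$. Connectedness still refers to $\G$.

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(i)] A connected clique of $F_t$ with at least two vertices is covered at time $t$.
\item[(ii)] If $I$ contains at most one edge of $F$, then $F_t[I]$ is chordal.
\item[(iii)] Suppose $\{u,v\}$ is new at time $t$, and $w$ is adjacent to $u$ and $v$ in $F$. Then no connected clique of $F_t$ contains $\{u,v,w\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use induction on the size of the clique $C$, size two being immediate. Choose distinct $a,b\in C$ such that $C\setminus\{a\}$ and $C\setminus\{b\}$ are connected. Both sets are covered. If $C$ is not, apply Lemma \ref{lem:parity} to them with positive signs, obtaining $X_a=X_b$. But $\{a,b\}$ is covered or is an edge of $F$, and in either case $X_a$ and $X_b$ are independent and uniform.

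(ii) Suppose there is a hole. Margins are cliques of $F_t$, so none contains two of its edges. Apply Lemma \ref{lem:parity} to the edges of the hole that are not in $F$. If these are all its edges, signs with product $-1$ give a contradiction. Otherwise positive signs force $X_u=X_v$ for the remaining edge $uv$, although these variables are independent and uniform.

(iii) By (i) such a clique is covered, and since it contains $u$ and $v$ it lies in $M_t$. The disconnected set $\{u,v,w\}$ is then inside one component of its first margin, contrary to Lemma \ref{lem:adapted}.
\end{proof}

We use two elementary properties of chordal graphs. An induced path that avoids a vertex $v$ and joins two of its neighbours lies in its neighbourhood. Each edge of a cycle forms a triangle with another vertex of that cycle.

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(iii)]
Suppose first that $F$ is not Meyniel. Then it has a cycle $0,1,\dots,n-1$, with $n\ge5$ odd, whose only possible chord joins $1$ and $n-1$. Work modulo $n$, and consider the pairs $\{i-1,i+1\}$ that are not in $F$. Let $t$ be the first time at which all are covered, and let $\{i-1,i+1\}$ be new. By reflecting the cycle, or rotating it if there is no chord, we may take $i$ odd with $1\le i\le n-2$. Put
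\[
I=\{i,i+2,\dots,n-2,0,2,\dots,i-1\},\qquad I'=(I\setminus\{i\})\cup\{i+1\}.
\]
The only edge of $F$ in $I$ is $\{i-1,i\}$, and the only one in $I'$ is $\{i+1,i+2\}$. So $F_t[I]$ and $F_t[I']$ are chordal.

In the order displayed, $I$ is a path of $F_t$. Take a shortest path $\pi$ from $i+2$ to $i-1$ in $F_t[I\setminus\{i\}]$. All its vertices are adjacent to $i$ in $F_t$. Together with $i+1$ it forms a cycle in $F_t[I']$, so some $z\neq i-1$ on $\pi$ is adjacent to both $i-1$ and $i+1$. Then $\{i-1,i,i+1,z\}$ is a clique of $F_t$, and it is connected by $i\leftrightarrow z\leftrightarrow i-1\leftrightarrow i+1$. This contradicts Lemma \ref{lem:rules}(iii), with $w=i$.

Now suppose that $F$ contains a sun. Let $t$ be the first time at which all pairs $\{x_{i-1},x_i\}$, and all pairs $\{x_i,q_j\}$ not in $F$, are covered. If $\{x_i,q_j\}$ is new, then $\{x_i,q_j,q_i,x_{i+1}\}$ is a clique of $F_t$, connected by $q_j\leftrightarrow x_i\leftrightarrow x_{i+1}\leftrightarrow q_i$.

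If instead $\{x_{i-1},x_i\}$ is new, note that the spikes form a cycle of $F_t$ and induce a chordal graph. Some other spike $x_l$ is therefore adjacent in $F_t$ to $x_{i-1}$ and $x_i$. The clique $\{x_{i-1},x_i,q_i,x_l\}$ is connected through $x_l$. Both cases contradict Lemma \ref{lem:rules}(iii), with $w=q_i$.
\end{proof}

\section{Constructing the Parametrization}\label{sec:suf}

From now on adjacency and neighbourhoods refer to $F$. Two disjoint sets are \emph{complete} to each other if all edges between them are present, and \emph{anticomplete} if none is. Say that $F$ is \emph{good} if statement (ii) of Theorem \ref{thm:main} holds; the empty graph is good. We give two ways of building good graphs from smaller ones.

\begin{definition}
Let $Y\ne\emptyset$, $A$ and $K$ be disjoint sets. Put $Z=Y\cup A$, and let $T$ be the set of vertices outside $Z\cup K$ with a neighbour in $Z$. We call $(Y,A,K)$ an \emph{end} if
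\begin{itemize}
\item[(E1)] $F[Z]$ is bipartite, with $A$ inside one colour class;
\item[(E2)] $T$ is complete to $A$ and anticomplete to $Y$;
\item[(E3)] the sets $N[k]$, $k\in K$, are nested, and each contains $N[z]$ for all $z\in Z$.
\end{itemize}
An end is a \emph{block} if $F[Z\cup\{u\}]$ is 2-connected for some, and hence every, $u\in T$. A vertex $v$ is \emph{simple} if the sets $N[u]$, $u\in N[v]$, are nested. A simple vertex gives an end with $Y=\{v\}$, $A=\emptyset$ and $K=N[v]\setminus\{v\}$.
\end{definition}

\begin{lemma}\label{lem:end}
If $(Y,A,K)$ is an end and $F[V\setminus Y]$ is good, then $F$ is good.
\end{lemma}

\begin{proof}
Let $O\supseteq A$ and $E$ be the colour classes of $Z$, and put $W=Z\cup T$. Number $K$ so that $N[k_1]\subseteq\dots\subseteq N[k_r]$. Then $K$ is a clique, and each of these sets contains $W\cup K$. To the scheme for $V\setminus Y$ append
\[
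O,\quad E\cup T,\quad B_1,\dots,B_s,\quad W,\quad N[k_1],\dots,N[k_r],\quad V .
\]
Here the $B_j$, listed by increasing size, are all unions of non-empty sets $O'\subseteq O$ and $E'\subseteq E\cup T$ that are complete to each other.

To check adaptedness, take a disconnected set $L$ containing some $y\in Y$. Split it into non-empty sets $P\ni y$ and $Q$, complete to each other, so that $Q\subseteq Z\cup K$. If $Q\subseteq K$, then $L\subseteq N[k]$ for every $k\in Q$. Otherwise $Q$ meets $Z$, and $L\subseteq W\cup K$.

So if $L$ meets $K$, it lies in $N[k_j]$ for some $k_j\in L$. Its first margin is then $N[k_i]$ for some $i\le j$, and in this margin $k_j$ forms a component on its own. If $L$ misses $K$, then either $P\subseteq O$ and $Q\subseteq E$, or $Q\subseteq O$ and $P\subseteq E\cup T$. Hence $L$ is one of the $B_j$, and $M(L)=L$.

It remains to verify the condition of Lemma \ref{lem:ext}. It holds by hypothesis up to the margin $V\setminus Y$. From there up to $B_s$, use
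\[
p=p_{V\setminus Y}\;p_{O\setminus A\mid A}\;p_{E\mid T},
\]
taking the last factor to be uniform if it has not yet been specified. Since $A$ is complete to $T$ we have $X_A\indep X_T$, and therefore $X_O\indep X_{E\cup T}$ under $p$. The given distributions on the $B_j$ are Markov, so they are the corresponding products, and $p$ extends them.

From $W$ onwards, every margin so far lies in $V\setminus Y$ or in the latest one. The conditional product of these two distributions is an extension.
\end{proof}

A \emph{module} is a set $M$ to which every outside vertex is complete or anticomplete. Write $F/M$ for the graph obtained by deleting all of $M$ except one vertex $m$.

\begin{lemma}\label{lem:module}
If $M$ is a module and both $F[M]$ and $F/M$ are good, then $F$ is good.
\end{lemma}

\begin{proof}
Follow the scheme for $F[M]$ by the scheme for $F/M$, replacing $m$ by $M$ throughout.

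Let $L\nsubseteq M$ be disconnected, and split it into $P$ and $Q$ as above. Its image in $F/M$ is also disconnected. This is clear if $P$ or $Q$ misses $M$, and otherwise $L\setminus M$ is complete to $M$. The image meets two components of its first margin, and hence so does $L$. Thus the scheme is adapted.

Families on the first part of the scheme extend by hypothesis. For later times, regard $X_M$ as a single variable $X_m$. The later margins are Markov for the quotient, so they have a common positive extension $p$. If one of them contains $M$, then $p$ also extends the first part. If not, use the product of $p_{V\setminus M}$ and the given distribution on $M$.
\end{proof}

Call a module \emph{wide} if it has at least two vertices and has two non-adjacent neighbours outside it.

\begin{theorem}\label{thm:elim}
Every non-empty sun-free Meyniel graph has a simple vertex, a block, or a wide module.
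\end{theorem}

This is proved in Sections \ref{sec:cores} and \ref{sec:pfelim}.

\begin{proof}[Proof of Theorem \ref{thm:main}, (iii)$\Rightarrow$(ii)]
Use induction on $|V|$. Theorem \ref{thm:elim} gives an end or a wide module. The graphs required by Lemma \ref{lem:end} or Lemma \ref{lem:module} are then proper induced subgraphs of $F$, and so are good.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:adapted} and \ref{lem:ext}}\label{sec:pflem}

\begin{proof}[Proof of Lemma \ref{lem:adapted}]
The uniform distribution has all parameters zero, so the subspace is linear. Write distributions as densities with respect to the uniform one. Decompose a perturbation as $h=\sum_Lh_L(x_L)$, where $h_L$ sums to zero over each argument. At the uniform distribution, the derivative of $\lambda_L^M$ in the direction $h$ is $h_L$, for every $M\supseteq L$.

A line through the origin in the subspace gives a smooth curve in the model. Differentiating the factorization of a disconnected set $L$ along it gives $h_L=0$. Conversely, $1+\epsilon h_L$ lies in the model for connected $L$ and small $\epsilon$. This identifies the subspace.

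Suppose a disconnected set $L$ lies in one component $C$ of $M(L)$. Choose non-zero functions $f_v(x_v)$ with average zero and $|f_v|<1$, and consider
\[
\prod_{w\in C\setminus L}(1+f_w)+\epsilon\prod_{v\in C}f_v .
\]
For small $\epsilon$ this lies in the model: $X_C$ is independent of the other variables, and within any set not containing $C$ all variables are independent. The derivative of $\lambda_L^{M(L)}$ at $\epsilon=0$ is $\prod_{v\in L}f_v$ times the product of the averages of $f_w/(1+f_w)$, $w\in C\setminus L$. Each average is negative by Jensen's inequality. So this parameter does not vanish on the model, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
The logarithm of a Markov distribution is additive over the components of its margin. In an adapted scheme, a Markov family therefore has zero parameters on disconnected sets.

Suppose the scheme is free. Given a family on $M_1,\dots,M_t$, complete its parameter vector with zeros, and take the corresponding member of the model. Uniqueness in the mixed parametrization, applied to each margin in turn, shows that this extends the family.

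For the converse, prescribe the parameters of the connected sets and put the others equal to zero. Suppose we have a consistent, positive Markov family on $M_1,\dots,M_{t-1}$ with these parameters. Call the sets already covered \emph{old}. The family has a positive extension, so the mixed parametrization gives a positive $q$ on $M_t$ with the required old margins and new parameters. It suffices to show that $q$ is Markov.

Let $C_1,\dots,C_r$ be the components of $M_t$, and put $q'=\prod_jq_{C_j}$. Then $q$ and $q'$ agree on each $C_j$, and on the old sets because these have Markov distributions. Every subset of $M_t$ that is neither old nor inside a component is new and disconnected, and its parameter vanishes for both $q$ and $q'$. Hence $q=q'$. By adaptedness, the disconnected subsets of each $C_j$ are old. So each $q_{C_j}$ is Markov, and $q$ is too.
\end{proof}

\subsection{Cores of Meyniel Graphs}\label{sec:cores}

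In the rest of the paper, \emph{connected} and \emph{component} refer to the undirected graph under discussion. A set is \emph{co-connected} if it is connected in the complement.

An \emph{amalgam} is a partition $V=V_1\cup V_2\cup K$ with $|V_1|,|V_2|\ge2$, together with non-empty sets $A_i\subseteq V_i$. It is required that $A_1$ is complete to $A_2$, that there are no other edges between $V_1$ and $V_2$, and that $K$ is a possibly empty clique complete to $A_1\cup A_2$. We use the following published results.

\begin{theorem}[\citealp{f83}]\label{thm:farber}
Every non-empty sun-free chordal graph has a simple vertex.
\end{theorem}

\begin{theorem}[\citealp{cckv99}]\label{thm:cckv}
A connected graph with no induced cap and no amalgam is chordal, or consists of a 2-connected triangle-free graph and at most one further vertex, which is adjacent to all others.
\end{theorem}

\begin{definition}
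A \emph{core} consists of a bipartite graph $B$, disjoint non-empty sets $S_b$ indexed by its vertices, and a possibly empty clique $U$ complete to $W=\bigcup_bS_b$, such that
\begin{itemize}
\item[(C1)] $S_b$ is complete to $S_c$ if $bc$ is an edge of $B$, and anticomplete otherwise;
\item[(C2)] each component of $F[V\setminus(W\cup U)]$ has neighbours in at most one $S_b$;
\item[(C3)] either $B$ is 2-connected (with at least four vertices), or $B$ is a single edge and each vertex of $W$ has a non-neighbour in its own set $S_b$.
\end{itemize}
\end{definition}

In both cases of (C3), every vertex of $W$ has a non-neighbour in $W$, each $S_b$ has two non-adjacent neighbours in $W\setminus S_b$, and $W$ contains a hole meeting more than one $S_b$.

\begin{lemma}\label{lem:core}
A Meyniel graph with a hole has a core.
\end{lemma}

\begin{proof}
Use induction on $|V|$; we may assume that $F$ is connected. If there is no amalgam, the triangle-free graph in Theorem \ref{thm:cckv} has no odd hole, so it is bipartite. It gives a core whose sets $S_b$ are singletons.

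Suppose there is an amalgam. If neither $A_i$ is a clique, let $S_i$ consist of the vertices of $A_i$ with a non-neighbour in $A_i$. Let $U$ consist of $K$ and the rest of $A_1\cup A_2$. This is a core.

Otherwise, say $A_2$ is a clique. The clique $A_2\cup K$ separates $V_1$ from $V_2\setminus A_2$. A hole therefore lies in $V_2\cup K$, or else lies in $V_1\cup K\cup A_2$ and uses at most one vertex of $A_2$. So, for some $\{i,j\}=\{1,2\}$ and $m\in A_j$, the smaller graph $F[V_i\cup K\cup\{m\}]$ has a hole, and hence a core. In that graph $N[m]\subseteq N[k]$ for all $k\in K$. There are three cases.

If $m\notin W\cup U$, the same sets form a core of $F$, since every outside neighbour of $V_j$ is a neighbour of $m$.

If $m\in S_b$, then $K\subseteq W\cup U$ by (C2), and hence $K\subseteq S_b\cup U$ by (C3). Replace $m$ by $A_j$ in $S_b$.

If $m\in U$, then $K\subseteq U$ for the same reasons. Thus $W\subseteq A_i$, so $A_i$ is not a clique and $A_j$ is. Replace $m$ by $A_j$ in $U$.

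In the last two cases (C2) is preserved, because the outside neighbours of $V_j\setminus A_j$ lie in $A_j\cup K$.
\end{proof}

Sometimes we need a particular core. Call a set \emph{tangled} if it has at least two vertices, is connected and co-connected, and is complete to a pair of non-adjacent vertices. The next argument is of the kind used by \citet{cckv99} to produce amalgams.

\begin{lemma}\label{lem:tangled}
Let $J$ be a maximal tangled set in a Meyniel graph, and $C$ the set of vertices complete to $J$. There is a core with $B$ a single edge, $S_2=J$ and $S_1\cup U=C$.
\end{lemma}

\begin{proof}
Let $S_1$ consist of the vertices of $C$ with a non-neighbour in $C$, and put $U=C\setminus S_1$. Only (C2) needs proof. If it fails, take a shortest path $v_1,\dots,v_r$ outside $J\cup C$ such that $v_1$ has a neighbour in $J$ and $v_r$ has a neighbour $a\in S_1$. Note that $v_1$ also has a non-neighbour in $J$.

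If $r\ge2$, connectedness gives adjacent $p,p'\in J$ with $v_1$ adjacent to $p$ only. Then $p,v_1,\dots,v_r,a$ is a hole, and $p'$ is the tip of a cap.

If $r=1$, take a non-neighbour $a'\in S_1$ of $a$. It is not adjacent to $v_1$, or $J\cup\{v_1\}$ would be tangled. Co-connectedness gives non-adjacent $p,p'\in J$ with $v_1$ adjacent to $p$ only. Then $p,a,p',a'$ is a hole, and $v_1$ is the tip of a cap.
\end{proof}

\begin{lemma}\label{lem:twin}
Let $F$ be sun-free and Meyniel, and let $\Sigma=\{q_1,\dots,q_n,x_1,\dots,x_{n-1}\}$ induce a sun with the spike $x_n$ removed. Suppose $a\notin\Sigma$ is adjacent to $q_1$ and $q_n$ but not to $q_j$. Then $a$ and $q_j$ have the same neighbours in $\Sigma\setminus\{q_j\}$.
\end{lemma}

\begin{proof}
Take $i<j<l$ such that $a$ is adjacent to $q_i$ and $q_l$ but to none of $q_{i+1},\dots,q_{l-1}$. The vertices $q_i,\dots,q_l,x_i,\dots,x_{l-1},a$ do not induce a sun. So $a$ is adjacent to a spike $x_m$ having a clique neighbour $q$ that is not adjacent to $a$.

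For any such spike, choose $q'\in\{q_1,q_n\}$ not adjacent to $x_m$. Then $a,x_m,q,q'$ is a hole. Any other clique vertex is adjacent to $q$ and $q'$, and so, to avoid a cap, to $a$ or $x_m$. Hence
\begin{equation}\label{eq:nn}
\text{every non-neighbour of $a$ in the clique is adjacent to $x_m$.}
\end{equation}
In particular $m\in\{j-1,j\}$, and by symmetry we take $m=j$. Now $a,x_j,q_j,q_{j-1}$ is a hole, so $x_{j-1}$ must also be adjacent to $a$. Applying (\ref{eq:nn}) to both spikes shows that $q_j$ is the only non-neighbour of $a$ in the clique.

Finally, any other spike has a clique neighbour $q'$ not adjacent to $x_j$. If that spike were adjacent to $a$, it would be the tip of a cap on the hole $a,x_j,q_j,q'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:elim}}\label{sec:pfelim}

Let $F$ be a counterexample with as few holes as possible. By Theorem \ref{thm:farber} it has a hole. Take the core from Lemma \ref{lem:tangled} if there is a tangled set, and from Lemma \ref{lem:core} otherwise. We replace $B$ by a tree, and show that the result is a counterexample with fewer holes.

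Put $R=V\setminus(W\cup U)$. Let $R_b$ be the union of the components of $F[R]$ with a neighbour in $S_b$, and $R_0$ the union of those with no neighbour in $W$. Call $b$ \emph{active} if $R_b\ne\emptyset$. If $b$ is inactive then $S_b$ is a module, and it is a singleton because it is not wide. In particular, if $B$ is a single edge then both its vertices are active.

For active $b$, let $P_b$ be the set of vertices in $S_b$ with a neighbour in $R_b$. For each non-empty subset of $P_b$ that occurs as the neighbourhood in $P_b$ of a vertex of $S_b\setminus P_b$, choose one such vertex as a \emph{representative}. Let $S'_b$ consist of $P_b$ and these representatives.

Form $F'$ as follows. Keep $R$, $U$ and the sets $S'_b$ for active $b$, and delete the edges between different sets $S'_b$. Add a set $\Gamma$ of new vertices, complete to $U$, consisting of a vertex $o$ and two vertices $y_b,z_b$ for each active $b$. Add the edges $oy_b$ and $y_bz_b$, and make $z_b$ complete to $S'_b$. Write $N'[\cdot]$ for closed neighbourhoods in $F'$.

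The \emph{pieces} of $F'$ are the subgraphs on $R_b\cup S'_b\cup U\cup\{z_b\}$, for active $b$, and on $R_0\cup U$. For the latter we use the index $b=0$, with $S_0=\emptyset$. Each piece is isomorphic to an induced subgraph of $F$: replace $z_b$ by a fixed vertex of $S_c$, where $c$ is a neighbour of $b$ in $B$. The pieces are attached along the cliques $U\cup\{z_b\}$ and $U$ to the chordal graph $F'[\Gamma\cup U]$.

\paragraph{Step 1: $F'$ is Meyniel and has fewer holes than $F$.}
Every hole of $F'$ lies in a piece, and so maps to a hole of $F$ of the same length. A hole through $z_b$ must meet $R_b$. It follows that the map is injective, and that it misses the holes inside $W$ that meet more than one $S_b$.

A cap cannot lie in one piece, so its tip would be outside the piece containing its hole. Two consecutive vertices of the hole would then belong to $U\cup\{z_b\}$. Both belong to $U$, because $N'[z_b]\subseteq N'[k]$ for $k\in U$. No other vertex of the hole is adjacent to both of them, so the rest of the hole lies in $R_b$. Any vertex of $W\setminus S_b$ is then the tip of a cap in $F$, a contradiction.

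\paragraph{Step 2: $F'$ is sun-free.}
Suppose there is a sun, with clique $Q$. The closed neighbourhoods of the vertices of $Q$ are pairwise incomparable, so $Q$ cannot meet both $\Gamma$ and $U$. If $Q$ met $\Gamma$, it would therefore lie in some $S'_b\cup\{z_b\}$, and the whole sun would lie in a piece. So $Q\subseteq R_b\cup S_b\cup U$ for some $b$, possibly $b=0$.

Some spike lies outside this piece, and its two neighbours in $Q$ belong to $U$. Then $z_b$ is not a spike, as it is adjacent to the same two vertices. If all the outside spikes were in $R$, the sun would occur in $F$. Hence one of them, say $x_n$, is complete to $U$. It follows that $Q\cap U=\{q_1,q_n\}$ and that all the other spikes lie in $R_b$. Removing $x_n$ leaves a set $\Sigma$ in $F$ as in Lemma \ref{lem:twin}.

Some $q_j$ belongs to $S_b$, since otherwise any vertex of $W\setminus S_b$ would complete $\Sigma$ to a sun in $F$. Let $a\in W$ be any non-neighbour of $q_j$. By Lemma \ref{lem:twin}, $a$ is adjacent to $x_j$, lies in $S_b$, and can take the place of $q_j$ in $\Sigma$. Put
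\[
J_0=(Q\setminus\{q_j\})\cup\{x_{j-1},x_j\}.
\]
This set is connected and is complete to $\{a,q_j\}$. It is co-connected, since each of its clique vertices misses one of its two spikes. So $J_0$ is tangled, and our core came from a maximal tangled set $J=S_2$.

If $b=1$, then $J\cup J_0$ is connected through $q_1$, co-connected through $x_j$, and complete to $\{a,q_j\}$. This contradicts maximality. If $b=2$, repeat the replacement of $q_j$ by a non-neighbour. As $J$ is co-connected, we find that $x_j$ is complete to $J$. Then $x_j\in S_1\cup U$, although $x_j\in R$.

\paragraph{Step 3: $F'$ has no wide module.}
Let $M$ be one, and suppose first that it contains some $g\in\Gamma$. Any other member of $M$ shares two non-adjacent neighbours with $g$. If $g$ is $o$ or $y_b$, this forces $M\setminus\{g\}\subseteq U$. If $g=z_b$, it follows that $y_b\notin M$. Then $M$ is complete to $y_b$ and to a vertex of $S'_b$, and again $M\setminus\{g\}\subseteq U$.

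But some vertex outside $M$ is complete to $U$ and not adjacent to $g$. For $g=o$ take any $z_b$, which exists because $o$ has non-adjacent neighbours. For $g=y_b$ take a vertex of $P_b$, and for $g=z_b$ take $o$. So $M$ misses $\Gamma$.

If $M$ meets $U$, then $o$ forces $M\subseteq U$, and $M$ is a wide module of $F$. Otherwise, if $M$ meets $S'_b$, then $z_b$ forces $M\subseteq S'_b$. Two representatives are distinguished by a vertex of $P_b$, and a representative is distinguished from a member of $P_b$ by a vertex of $R_b$. Hence $M\subseteq P_b$, and by the choice of representatives $M$ is a wide module of $F$. Finally, if $M\subseteq R$, then its neighbours and the edges among them are the same in both graphs, so again it is a wide module of $F$.

\paragraph{Step 4: $F'$ has no simple vertex.}
We first note that, for $p,q\in R\cup U\cup\bigcup_bP_b$,
\begin{equation}\label{eq:transfer}
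N'[p]\subseteq N'[q]\quad\Longrightarrow\quad N[p]\subseteq N[q].
\end{equation}
For $p\in R$ this holds because $N[p]=N'[p]$. If $p\in U$, then $o\in N'[q]$, so $q\in U$ and both are complete to $W$. If $p\in P_b$, then $z_b\in N'[q]$, so $q\in P_b\cup U$. Thus $q$ is adjacent to the neighbours of $p$ in $W\setminus S_b$, and the representatives account for the deleted vertices of $S_b$.

Suppose $v$ is simple in $F'$. It is not $y_b$, $z_b$ or a member of $P_b$, since each of these has two non-adjacent neighbours. It is not a representative, since $N'[z_b]$ and $N'[p]$ are incomparable for every $p\in P_b$. It is not in $R$, since by (\ref{eq:transfer}) it would then be simple in $F$.

So $v\in U\cup\{o\}$. Then at most one vertex of $B$ is active, which means that $B$ is 2-connected. Also the sets $N[k]$, $k\in U$, are nested by (\ref{eq:transfer}). Let $b$ be the active vertex, or any vertex if none is active. Put $Z=W\setminus S_b$, and let $A$ be the set of neighbours of $S_b$ in $Z$. The other sets $S_c$ are singletons with no neighbours in $R$, so $(Z\setminus A,A,U)$ is a block of $F$ with $T=S_b$. This is a contradiction.

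\paragraph{Step 5: $F'$ has no block.}
Let $(Y,A,K)$ be a block of $F'$, with associated sets $Z$ and $T$. In a 2-connected bipartite graph, a shortest cycle through any given vertex is a hole. So every vertex of $Z\cup T$ lies on a hole, and every vertex of $K$ is complete to one. Neither is true of $o$ or $y_b$. These vertices therefore have no neighbours in $Z$, and $Z$ misses $\Gamma\cup U$. As $Z$ is connected, it lies in $R_0$ or in a single set $R_b\cup S'_b$.

Suppose some $v\in Y$ belongs to $S'_b$. Then $z_b\in K$. There is a vertex $p\in P_b\cap N'[v]$, and it belongs to $Z\cup K$. By (E3), $N'[p]$ and $N'[z_b]$ are comparable, which is false. Hence $Y\subseteq R$. Every vertex of $K$ has a neighbour in $Y$, and by 2-connectedness so does every vertex of $A$. Thus $Z\cup K\subseteq R\cup U\cup\bigcup_bP_b$.

Now (E1) holds in $F$, and (E3) holds there by (\ref{eq:transfer}). The non-empty neighbourhoods in $Z$ of vertices outside $Z\cup K$ are the same in the two graphs: a deleted vertex of $S_b$ behaves like its representative, and a vertex of $S_c$, for $c$ adjacent to $b$, behaves like $z_b$. So $(Y,A,K)$ is a block of $F$, a contradiction.

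\medskip
Steps 1--5 show that $F'$ is a counterexample with fewer holes than $F$. This completes the proof. \qed

\end{document}
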